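\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tabref}[1]{Table~\ref{tab:#1}}

\title{A Rank 23 Algorithm for Multiplying Chains of $3\times3$ Matrices with an Amortized Arithmetic Complexity of 52}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two $2\times2$ matrices can be multiplied with seven multiplications and 15 additions, and Bodrato observed that additions can be saved when one product feeds into the next. For $3\times3$ matrices and 23 multiplications, the 59 additions of M{\aa}rtensson, Stankovski Wagner and Stapleton have since been lowered to 55. The record is 51 if the two factors and the result may each be written in a basis of their own and the conversions are not counted.

We go below 55 additions per product whenever at least two products are chained. Over any associative ring, a product of $k+1$ matrices of size $3\times3$ can be computed with $23k$ multiplications and at most $52k+4$ additions, compared with the previous $55k$. Inputs and output are in the standard basis, and every conversion is counted. We also give a single basis, shared by both factors and the result, in which a product takes 23 multiplications and 53 additions. For one isolated product our scheme matches the records 55 and 51, but does not lower them.
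\end{abstract}

\section{Introduction}
Strassen's algorithm~\cite{Strassen} multiplies two $2\times2$ matrices with seven multiplications and 18 additions\footnote{A subtraction counts as an addition. Copies and sign changes are free, as in~\cite{Sun,KI,Sidebottom55}. No other multiplications by constants are used.}. These two numbers are called the rank and the arithmetic complexity of the algorithm. Winograd's variant needs 15 additions, which is optimal for a single product at rank seven~\cite{Probert}. Bodrato~\cite{Bodrato} showed that this bound can be bypassed in longer products and in powers, by keeping the intermediate matrices in another representation. Karstadt and Schwartz~\cite{KS} applied a change of basis recursively and obtained 12 additions per recursive step.

For $3\times3$ matrices the smallest known rank is still the 23 of Laderman~\cite{Laderman}. In the standard basis, the number of additions at this rank was brought to 62 by M{\aa}rtensson and Stankovski Wagner~\cite{MS}, to 60 by Stapleton~\cite{Stapleton}, and to 59 by these three authors together~\cite{MSS}. Perminov reached 58~\cite{Perminov} and Sun 56~\cite{Sun}. The current record of 55 is due to Sidebottom~\cite{Sidebottom55} and, independently, to Karunaratne and Idamekorala~\cite{KI}.

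With a change of basis, the 61 additions of Beniamini et al.~\cite{Beniamini} were lowered to 52 by Nielsen~\cite{Nielsen}, and to 51 by Stapleton and Perminov~\cite{SP} and by Sidebottom~\cite{Sidebottom51}. These counts allow three unrelated bases, so a result must in general be converted before it can be multiplied again. With its conversions, the scheme of~\cite{SP} costs 56 additions. Sidebottom reports that no scheme in the database of Heule, Kauers and Seidl~\cite{HKS} improves on either 55 or 51~\cite{Sidebottom55,Sidebottom51}.

In this work we carry Bodrato's idea over to rank 23. To our knowledge, the best previous bound for a chain of $k$ rank 23 products is $55k$ additions. The following theorem recovers this bound for $k=1$ and improves it for every $k\ge2$.

\begin{theorem}\label{thm:chain}
Let $k\ge1$, and let $G_0,\dots,G_k$ be $3\times3$ matrices over an associative ring. The entries of $G_0G_1\cdots G_k$ can be computed from the entries of the $G_i$ by $k$ bilinear steps of rank 23, using in total
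\[
52k+3\ \text{ additions if $k$ is odd},\qquad 52k+4\ \text{ additions if $k$ is even}.
\]
\end{theorem}

Three matrices are thus multiplied with 108 additions, or 54 per product, and four with 159 additions, or 53 per product. Commutativity is never used, so the entries may themselves be matrices.

In a chain, one factor of every product is a fresh input. Our second result also covers computations in which both factors are earlier results, such as powering or polynomial evaluation. As in~\cite{MSS}, the entries of a matrix $\mathbf A$ are called $A_0,\dots,A_8$, row by row, and $\mathbf C=\mathbf A\mathbf B$. Define
\[
\varphi(\mathbf A)=\begin{pmatrix}A_0&A_1&A_2\\A_3-A_4&A_4+A_5&A_5\\A_6-A_7&A_7&A_8\end{pmatrix},\qquad
\psi(\mathbf A)=\begin{pmatrix}A_0-A_1&A_1+A_2&A_2\\A_3-A_4&A_4&A_5\\A_6-A_7&A_7&A_8\end{pmatrix}.
\]
Both maps are invertible over every ring. In either direction, $\varphi$ costs three additions and $\psi$ costs four.

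\begin{theorem}\label{thm:common}
For $3\times3$ matrices $\mathbf P,\mathbf Q$ over an associative ring, $\psi(\mathbf P\mathbf Q)$ can be computed from $\psi(\mathbf P)$ and $\psi(\mathbf Q)$ by a bilinear algorithm with 23 multiplications and 53 additions.
\end{theorem}

Since $\psi$ is linear, any computation made of matrix sums and products can therefore be run at 53 additions per product, plus four additions for each input and each final output. Neither theorem lowers the records 55 and 51 for an isolated product, and we leave open whether this is possible.

Both theorems use the scheme in \tabref{before}. We claim no novelty for its 23 products. Up to signs, transposition and renumbering, they are those of Perminov's scheme \texttt{cn122}, which underlies~\cite{Sidebottom55,KI}, after one flip in the sense of~\cite{KM}. They may well be equivalent to those of~\cite{SP}. What is new is the choice of coordinates and circuits, which lets the output of one step serve directly as an input of the next. The main circuit is shown in \tabref{after}. As in~\cite{Sidebottom55,KI}, the output stages were designed with the transposition principle, but the proofs are direct calculations.

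\begin{table}[htp]
\centering\small
$\begin{aligned}
M_0&=A_0B_0,\qquad M_1=A_1B_3,\qquad M_2=A_2B_6\\
M_3&=A_0B_2,\qquad M_4=A_1B_5,\qquad M_5=A_2B_8\\
M_6&=(A_0+A_2-A_3-A_5-A_6-A_8)B_7\\
M_7&=(-A_0+A_1+A_3-A_4)B_4\\
M_8&=(A_3-A_4)(B_0-B_1)\\
M_9&=(A_4+A_5+A_6+A_8)(B_0-B_1-B_4)\\
M_{10}&=(-A_0+A_3+A_5+A_6+A_8)(B_0-B_1-B_4+B_7)\\
M_{11}&=(A_6-A_7)B_4\\
M_{12}&=(-A_0+A_3+A_6)(-B_1-B_4+B_7)\\
M_{13}&=(-A_0+A_3+A_6+A_8)(-B_1-B_2-B_4+B_7)\\
M_{14}&=(-A_0+A_3)B_2\\
M_{15}&=(A_6+A_8)(B_1+B_2+B_4)\\
M_{16}&=A_8(-B_1-B_2-B_4+B_7+B_8)\\
M_{17}&=(A_4+A_5+A_7+A_8)(-B_0+B_1+B_4+B_6-B_7)\\
M_{18}&=(A_4+A_7)(-B_0+B_1-B_3+B_4+B_6-B_7)\\
M_{19}&=(A_4+A_5+A_7)(B_0-B_1+B_3-B_4+B_5-B_6+B_7)\\
M_{20}&=A_7B_5\\
M_{21}&=A_5(-B_0+B_1-B_3+B_4-B_5+B_6-B_7+B_8)\\
M_{22}&=(A_4+A_5)(B_0-B_1+B_3-B_4+B_5)\\[2ex]
C_0&=M_0+M_1+M_2\\
C_1&=M_0+M_6+M_7-M_8-M_9+M_{10}\\
C_2&=M_3+M_4+M_5\\
C_3&=M_0-M_9+M_{10}-M_{13}-M_{14}-M_{15}-M_{18}-M_{19}+M_{20}+M_{22}\\
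C_4&=M_0-M_8-M_9+M_{10}-M_{13}-M_{14}-M_{15}\\
C_5&=M_3+M_{14}+M_{18}+M_{19}-M_{20}+M_{21}\\
C_6&=M_9-M_{12}+M_{13}+M_{14}+M_{15}+M_{17}+M_{19}-M_{20}-M_{22}\\
C_7&=-M_{11}-M_{12}+M_{13}+M_{14}+M_{15}\\
C_8&=M_{12}-M_{13}-M_{14}+M_{16}+M_{20}
\end{aligned}$
\caption{The rank 23 scheme in the standard basis, before any additions are shared.}
\label{tab:before}
\end{table}

\begin{table}[htp]
\centering\small
$\begin{aligned}[t]
t_0&=X_4+X_7\\
t_1&=t_0+X_8\\
t_2&=t_0-X_5\\
t_3&=t_1+X_6\\
t_4&=t_3-X_4\\
t_5&=X_3-X_0\\
t_6&=t_3+t_5\\
t_7&=t_5+X_1\\
t_8&=X_2-t_6\\
t_9&=t_6-X_5\\
t_{10}&=t_9-X_8\\
t_{11}&=t_9-t_4\\[2ex]
u_0&=B_0-B_1\\
u_1&=u_0-B_4\\
u_2&=u_1+B_7\\
u_3&=u_2-B_0\\
u_4&=u_3-B_2\\
u_5&=B_7-u_4\\
u_6&=B_8+u_4\\
u_7&=B_6-u_2\\
u_8&=u_7-B_3\\
u_9&=B_5-u_8\\
u_{10}&=B_8-u_9\\
u_{11}&=B_3+B_5\\
u_{12}&=u_1+u_{11}
\end{aligned}$\qquad\qquad
$\begin{aligned}[t]
M_0&=X_0B_0\\
M_1&=X_1B_3\\
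M_2&=X_2B_6\\
M_3&=X_0B_2\\
M_4&=X_1B_5\\
M_5&=X_2B_8\\
M_6&=t_8B_7\\
M_7&=t_7B_4\\
M_8&=X_3u_0\\
M_9&=t_3u_1\\
M_{10}&=t_6u_2\\
M_{11}&=X_6B_4\\
M_{12}&=t_{10}u_3\\
M_{13}&=t_9u_4\\
M_{14}&=t_{11}B_2\\
M_{15}&=t_4u_5\\
M_{16}&=X_8u_6\\
M_{17}&=t_1u_7\\
M_{18}&=t_2u_8\\
M_{19}&=t_0u_9\\
M_{20}&=X_7B_5\\
M_{21}&=X_5u_{10}\\
M_{22}&=X_4u_{12}
\end{aligned}$\qquad\qquad
$\begin{aligned}[t]
v_0&=M_8+M_9\\
v_1&=M_0+M_{10}\\
v_2&=v_1-v_0\\
v_3&=M_{18}+M_{19}-M_{20}\\
v_4&=v_3+M_{21}\\
v_5&=v_4+M_3\\
v_6&=M_{13}-v_5\\[2ex]
Y_0&=M_0+M_1+M_2\\
Y_1&=M_6+M_7+v_2\\
Y_2&=M_3+M_4+M_5\\
Y_3&=M_8+M_{22}-v_3\\
Y_4&=v_2-v_6-M_{15}\\
Y_5&=M_{14}+v_5\\
Y_6&=M_{18}-M_{11}-M_{17}-v_0\\
Y_7&=M_{11}+M_{12}-v_2\\
Y_8&=v_6-M_{12}-M_{16}-M_{20}
\end{aligned}$
\caption{One step of a chain, with $12+13+27=52$ additions. The inputs are $\mathbf X=\varphi(\mathbf A)$ and the ordinary entries of $\mathbf B$. The output is $\mathbf Y=\varphi(\mathbf J\mathbf A\mathbf B)$, with $\mathbf J$ as in Section~\ref{sec:proofs}. The columns are executed from left to right.}
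\label{tab:after}
\end{table}

\begin{table}[htp]
\centering\small
$\begin{aligned}[t]
w_0&=M_{13}+M_{15}\\
w_1&=w_0+M_{14}\\
w_2&=w_1-M_{12}\\
w_3&=w_2-M_{20}\\
w_4&=w_3+M_{19}\\
w_5&=w_4+M_{12}+M_{18}\\
w_6&=M_0-M_9+M_{10}\\
w_7&=w_6-M_8\\[2ex]
C_0&=M_0+M_1+M_2\\
C_1&=M_6+M_7+w_7\\
C_2&=M_3+M_4+M_5\\
C_3&=w_6-w_5+M_{22}\\
C_4&=w_7-w_1\\
C_5&=w_5-w_0+M_3+M_{21}\\
C_6&=w_4+M_9+M_{17}-M_{22}\\
C_7&=w_2-M_{11}\\
C_8&=M_{15}+M_{16}-w_3
\end{aligned}$\qquad\qquad
$\begin{aligned}[t]
z_0&=M_{18}+M_{19}-M_{20}\\
z_1&=M_{22}-z_0\\
z_2&=z_1-M_9\\
z_3&=M_{13}+M_{14}\\
z_4&=z_3+M_{15}\\
z_5&=z_2-z_4+M_{10}\\
z_6&=z_0+M_{14}+M_{21}\\
z_7&=z_4-M_{12}\\[2ex]
C_0-C_3&=M_1+M_2-z_5\\
C_1-C_4&=M_6+M_7+z_4\\
C_2-C_5&=M_4+M_5-z_6\\
C_3&=M_0+z_5\\
C_3-C_4&=M_8+z_1\\
C_5&=M_3+z_6\\
C_6&=z_7-z_2+M_{17}-M_{18}\\
C_7&=z_7-M_{11}\\
C_8&=M_{12}+M_{16}+M_{20}-z_3
\end{aligned}$
\caption{Two further output stages for the same products. The left one has $10+18=28$ additions and is used for Theorem~\ref{thm:chain}. The right one has $11+16=27$ additions and is used for Theorem~\ref{thm:common}.}
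\label{tab:outputs}
\end{table}

\section{Correctness and Addition Counts}\label{sec:proofs}
The step in \tabref{after} returns the product with a fixed row operation applied, namely
\[
\mathbf J=\begin{pmatrix}1&0&0\\0&1&0\\0&-1&-1\end{pmatrix},\qquad \mathbf J^2=\mathbf I.
\]
A row operation commutes with all later multiplications from the right, so two consecutive steps cancel it at no cost.

\begin{lemma}\label{lem:step}
Given $\mathbf X=\varphi(\mathbf A)$ and $\mathbf B$, \tabref{after} computes $\mathbf Y=\varphi(\mathbf J\mathbf A\mathbf B)$ with 23 multiplications and 52 additions. Moreover, the formulas for $\mathbf C=\mathbf A\mathbf B$ in Tables~\ref{tab:before} and~\ref{tab:outputs} hold.
\end{lemma}

\begin{proof}
The $t_i$, $u_i$, $v_i$ and $Y_i$ take 12, 13, 8 and 19 additions, respectively. Expanding the $t_i$ and $u_i$ in order gives exactly the factors printed in \tabref{before}, together with the auxiliary values $t_5=-A_0+A_3-A_4$ and $u_{11}=B_3+B_5$. Collecting the terms of each $A_i$, we get
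\begin{align*}
v_0&=A_3u_0-A_4B_4+(A_5+A_6+A_8)u_1,\\
v_2&=-A_0u_3+A_3(B_7-B_4)+A_4B_4+(A_5+A_6+A_8)B_7,\\
v_3&=A_4B_5+A_5u_9,\\
v_5&=A_0B_2+A_4B_5+A_5B_8,\\
v_6&=-A_0u_3+(A_3+A_6+A_8)u_4-A_4B_5-A_5B_8.
\end{align*}
By definition $Y_0=C_0$ and $Y_2=C_2$. The other outputs are
\begin{align*}
Y_1&=A_0(B_7-B_4-u_3)+A_1B_4+A_2B_7=C_1,\\
Y_3&=A_3u_0+A_4(u_{12}-u_0-B_5)+A_5(u_{12}-u_9)=C_3-C_4,\\
Y_4&=A_3(B_7-B_4-u_4)+A_4(B_4+B_5)+A_5(B_7+B_8)=C_4+C_5,\\
Y_5&=A_3B_2+A_4B_5+A_5B_8=C_5,\\
Y_6&=-(A_3+A_6)u_0-(A_4+A_7)(B_3-B_4)-(A_5+A_8)(u_1+u_7)\\
&=-(C_3+C_6)+(C_4+C_7),\\
Y_7&=-(A_3+A_6)(B_7-B_4-u_3)-(A_4+A_7)B_4-(A_5+A_8)B_7=-(C_4+C_7),\\
Y_8&=(A_3+A_6)(u_4-u_3)-(A_4+A_7)B_5-A_5B_8+A_8(u_4-u_6)=-(C_5+C_8).
\end{align*}
Besides the definitions of the $u_i$, we have used their consequences
\begin{gather*}
B_7-B_4-u_3=B_1,\qquad B_7-B_4-u_4=B_1+B_2,\\
u_{12}-u_0-B_5=B_3-B_4,\qquad u_{12}-u_9=u_1+u_7=B_6-B_7.
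\end{gather*}
These nine values are the entries of $\varphi(\mathbf J\mathbf C)$. In particular,
\[
C_4=Y_4-Y_5,\quad C_3=Y_3+C_4,\quad C_7=-Y_7-C_4,\quad C_8=-Y_8-Y_5,\quad C_6=C_7-Y_3-Y_6.
\]
Writing the $Y_i$ in terms of the $M_j$ now gives the last nine lines of \tabref{before}. Finally, after the $w_i$ or $z_i$ are substituted, each output line of \tabref{outputs} is one of those nine lines or the indicated difference of two of them.
\end{proof}

The entry $B_1$ is used only to form $u_0$. If $u_0$ is supplied in its place, \tabref{after} has 51 additions, which matches the record of~\cite{SP,Sidebottom51}.

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
In step $i=1,\dots,k$ take $\mathbf A=\mathbf J^{i-1}G_0\cdots G_{i-1}$ and $\mathbf B=G_i$. By Lemma~\ref{lem:step}, the output of this step is $\varphi(\mathbf J^iG_0\cdots G_i)$, which is exactly the left input of step $i+1$. This accounts for $52k$ additions. It remains to adapt the two ends of the chain to the standard basis.

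In the first step we are given the entries of $\mathbf A$, and forming $\mathbf X$ costs three additions. One addition is then saved as follows. Replace the product $M_{14}$ by
\[
M_{14}'=A_3B_2=M_{14}+M_3,
\]
so that $t_{11}$ is not needed. The only line of \tabref{after} that uses $M_{14}$ becomes $Y_5=M_{14}'+v_4$, at unchanged cost. The start of the chain therefore costs two extra additions.

Suppose that $k$ is odd. Then $\mathbf J^{k-1}=\mathbf I$, so the required matrix is the product $\mathbf A\mathbf B$ of the last step. In that step we use the left output stage of \tabref{outputs}, with 28 additions in place of 27. If $k=1$, this stage has to work with $M_{14}'$, and we change three of its lines to
\[
w_0=M_{13}+M_{15}-M_3,\qquad w_1=w_0+M_{14}',\qquad C_5=w_5-w_0+M_{21}.
\]
This changes neither the values of $w_1$ and $C_5$ nor the number of additions, and $w_0$ is used nowhere else. The total is $52k+3$.

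Suppose that $k$ is even. Then the required matrix is $\mathbf Z=\mathbf J\mathbf A\mathbf B=\varphi^{-1}(\mathbf Y)$, taken in the last step. We have $Z_j=Y_j$ for $j\notin\{3,4,6\}$, and $Z_6=Y_6+Y_7$. Since $v_0+v_2=v_1$, we can omit the three additions for $Y_6$ and compute
\[
Z_4=Y_4-Y_5,\qquad Z_3=Y_3+Z_4,\qquad Z_6=M_{12}-M_{17}+M_{18}-v_1
\]
with five. The total is $52k+4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Put
\[
\mathbf S=\begin{pmatrix}1&1&0\\1&0&0\\0&0&1\end{pmatrix},\qquad
\mathbf T=\begin{pmatrix}0&0&1\\0&-1&-1\\1&0&0\end{pmatrix},\qquad
\mathbf A=\mathbf S\mathbf P,\qquad \mathbf B=\mathbf Q\mathbf T.
\]
We evaluate the 23 products for this $\mathbf A$ and $\mathbf B$, without first forming the two matrices.

For the left factors, let $p=A_1-A_4$ and $q=A_2-A_5$. Since $\mathbf P=\mathbf S^{-1}\mathbf A$, in the notation of \tabref{after} we have
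\[
\mathbf P=\begin{pmatrix}A_3&A_4&A_5\\A_0-A_3&p&q\\A_6&A_7&A_8\end{pmatrix},\qquad
\psi(\mathbf P)=\begin{pmatrix}X_3&X_4&X_5\\-t_7&p&q\\X_6&X_7&X_8\end{pmatrix}.
\]
Compute $t_0,\dots,t_4$ as in that table, then
\begin{gather*}
t_{11}=t_7-p,\qquad t_9=t_{11}+t_4,\qquad t_6=t_9+X_5,\qquad t_5=t_6-t_3,\\
X_0=X_3-t_5,\qquad X_1=t_7-t_5,\qquad X_2=q+X_5,
\end{gather*}
and then $t_8$ and $t_{10}$ as in the table. The first and last of the seven displayed equations follow from the definitions of $p$ and $q$, and the other five are rearranged lines of the table. This gives all left factors with $5+7+2=14$ additions.

For any matrix $\mathbf N$, the entries of $\mathbf N'=\mathbf N\mathbf T$ satisfy
\begin{equation}\label{eq:psi}
\psi(\mathbf N)=\begin{pmatrix}N'_2&N'_0-N'_1&N'_0\\N'_5&-N'_4&N'_3\\N'_8&-N'_7&N'_6\end{pmatrix}.
\end{equation}
Up to signs, $\psi(\mathbf Q)$ thus consists of $u_0$ and all entries of $\mathbf B$ other than $B_1$. The right factors then take the 12 additions $u_1,\dots,u_{12}$.

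Finally, $\mathbf P\mathbf Q\mathbf T=\mathbf S^{-1}\mathbf C$, so~\eqref{eq:psi} gives
\[
\psi(\mathbf P\mathbf Q)=\begin{pmatrix}C_5&C_3-C_4&C_3\\C_2-C_5&-(C_1-C_4)&C_0-C_3\\C_8&-C_7&C_6\end{pmatrix}.
\]
Up to signs, these are the outputs of the right stage of \tabref{outputs}. The total is $14+12+27=53$ additions.
\end{proof}

\clearpage
\newpage
\appendix
\section{The Chain Step in File Format}
The three blocks below list the coefficients of \tabref{after}, with one column for each of $M_0,\dots,M_{22}$. The rows correspond to $X_0,\dots,X_8$, to $B_0,\dots,B_8$ and to $Y_0,\dots,Y_8$. The blocks describe the map $(\varphi(\mathbf A),\mathbf B)\mapsto\varphi(\mathbf J\mathbf A\mathbf B)$, so a checker must apply $\varphi$ and $\mathbf J$ before comparing with the ordinary product.

{\small
\begin{verbatim}
 1  0  0  1  0  0  1 -1  0  0 -1  0 -1 -1 -1  0  0  0  0  0  0  0  0
 0  1  0  0  1  0  0  1  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0
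 0  0  1  0  0  1  1  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0
 0  0  0  0  0  0 -1  1  1  0  1  0  1  1  1  0  0  0  0  0  0  0  0
 0  0  0  0  0  0 -1  0  0  1  1  0  1  1  1  0  0  1  1  1  0  0  1
 0  0  0  0  0  0  0  0  0  0  0  0 -1 -1 -1  0  0  0 -1  0  0  1  0
 0  0  0  0  0  0 -1  0  0  1  1  1  1  1  0  1  0  0  0  0  0  0  0
 0  0  0  0  0  0 -1  0  0  1  1  0  1  1  0  1  0  1  1  1  1  0  0
 0  0  0  0  0  0 -1  0  0  1  1  0  0  1  0  1  1  1  0  0  0  0  0
#
 1  0  0  0  0  0  0  0  1  1  1  0  0  0  0  0  0 -1 -1  1  0 -1  1
 0  0  0  0  0  0  0  0 -1 -1 -1  0 -1 -1  0  1 -1  1  1 -1  0  1 -1
 0  0  0  1  0  0  0  0  0  0  0  0  0 -1  1  1 -1  0  0  0  0  0  0
 0  1  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0 -1  1  0 -1  1
 0  0  0  0  0  0  0  1  0 -1 -1  1 -1 -1  0  1 -1  1  1 -1  0  1 -1
 0  0  0  0  1  0  0  0  0  0  0  0  0  0  0  0  0  0  0  1  1 -1  1
 0  0  1  0  0  0  0  0  0  0  0  0  0  0  0  0  0  1  1 -1  0  1  0
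 0  0  0  0  0  0  1  0  0  0  1  0  1  1  0  0  1 -1 -1  1  0 -1  0
 0  0  0  0  0  1  0  0  0  0  0  0  0  0  0  0  1  0  0  0  0  1  0
#
 1  1  1  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0
 1  0  0  0  0  0  1  1 -1 -1  1  0  0  0  0  0  0  0  0  0  0  0  0
 0  0  0  1  1  1  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0  0
 0  0  0  0  0  0  0  0  1  0  0  0  0  0  0  0  0  0 -1 -1  1  0  1
 1  0  0  1  0  0  0  0 -1 -1  1  0  0 -1  0 -1  0  0  1  1 -1  1  0
 0  0  0  1  0  0  0  0  0  0  0  0  0  0  1  0  0  0  1  1 -1  1  0
 0  0  0  0  0  0  0  0 -1 -1  0 -1  0  0  0  0  0 -1  1  0  0  0  0
-1  0  0  0  0  0  0  0  1  1 -1  1  1  0  0  0  0  0  0  0  0  0  0
 0  0  0 -1  0  0  0  0  0  0  0  0 -1  1  0  0 -1  0 -1 -1  0 -1  0
\end{verbatim}
}

\end{document}
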